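# A One-Sided Switching Lemma for Stable Feature Attributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft stability measures how often a prediction survives the random addition of features to an explanation. It can be certified by summing absolute weights in the monotone basis, but this sum ignores cancellation and can be exponentially loose. We prove a converse: if every explanation within radius $r$ of a given one is soft stable up to radius $r$, then the sum certifies radius $\Omega(r)$. The converse follows from a new switching lemma. If no mask has more than $s$ features whose *addition* changes the prediction, then the monotone spectrum has mass $O(s)^k$ at level $k$, and a $p$-random restriction has decision-tree depth at least $k$ with probability $O(ps)^k$. Both bounds are optimal, and to our knowledge they are new even for ordinary sensitivity. We also characterize the decision rules that random masking can reproduce with a dimension-free margin. They are the same at every smoothing level, and their worst-case margin is doubly exponentially small in their sensitivity to removals.

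## 1 Introduction

A feature attribution explains a prediction by selecting part of the input. Someone who relies on that selection expects the model to keep its answer when it sees a few more features. Xue et al. [21] formalized this expectation as *hard stability*, which covers every small addition. Jin et al. [9] relaxed it to *soft stability*, the probability that a random addition preserves the prediction.

To analyze soft stability, Jin et al. expand the classifier in the monotone basis. They bound the probability of a changed prediction by a weighted sum $Q$ of absolute coefficients, and they explain the benefit of smoothing by showing that it shrinks these coefficients. This leaves open whether stable classifiers have small $Q$ in the first place. A classifier might owe its stability to cancellation among exponentially many terms, and at a single explanation this does happen (Section 5).

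We ask: **can a classifier be soft stable throughout a neighborhood without its monotone spectrum showing it?** We prove that it cannot. The main difficulty is that soft stability is one-sided. It controls the addition of features and leaves their removal unconstrained, so the classifier may have unbounded sensitivity and degree. Our contributions are as follows.

**One-sided sensitivity gives an optimal switching lemma.** In Section 3, we bound the monotone spectrum, and the decision-tree depth under random restrictions, in terms of the sensitivity $s$ to additions. For ordinary sensitivity, Huang's theorem [8] combined with Håstad's lemma [6] gives the switching bound $O(ps^5)^k$. We obtain $O(ps)^k$ from a weaker hypothesis.

**The spectral certificate is complete.** Soft stability in a neighborhood implies that $Q$ is small, at a constant-factor cost in the radius. The constant does not depend on the classifier, the number of classes, or the number of features.

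**Sensitivity to removals determines what smoothing can reproduce.** In Section 4, we show that a binary rule is the prediction of a smoothed classifier with a dimension-free margin exactly when its sensitivity $d$ to removals is bounded. At keep probability $\lambda$, the worst-case margin is $\exp(-\lambda^{-\Theta(d)})$.

## 2 Background and Overview

We first recall soft stability and its spectral certificate. We then define the combinatorial quantities that connect them.

### 2.1 Soft Stability and the Spectral Certificate

Fix a classifier and an input $x$, and identify masks with subsets of $[n]$. Let $g(\alpha)\in\mathcal Y$ be the class predicted on the masked input $x\odot\alpha$. The function $g:2^{[n]}\to\mathcal Y$ is otherwise arbitrary. We write $\alpha+i$ and $\alpha-i$ for adding and removing feature $i$.

**Definition 2.1 (Soft Stability [9]).** Let $\Delta_r(\alpha)=\{\beta\supseteq\alpha:|\beta\setminus\alpha|\le r\}$. The *stability rate* is
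$$\tau_r(\alpha)=\Pr_{\beta\sim\Delta_r(\alpha)}[g(\beta)=g(\alpha)],$$
where $\beta$ is uniform.

For a real-valued $h$ and a set $T$ disjoint from $\alpha$, the *monotone weight centered at $\alpha$* is
$$\widetilde h_\alpha(T)=\sum_{A\subseteq T}(-1)^{|T\setminus A|}h(\alpha\cup A),\qquad\text{so that}\qquad h(\alpha\cup S)=\sum_{T\subseteq S}\widetilde h_\alpha(T).$$
Sums involving $\widetilde h_\alpha(T)$ always range over sets $T$ disjoint from $\alpha$.

**Definition 2.2 (Spectral Certificate).** With $h(\beta)=\mathbf 1[g(\beta)=g(\alpha)]$, define
$$Q_r(\alpha)=\sum_{T\ne\emptyset}|\widetilde h_\alpha(T)|\Pr_{\beta\sim\Delta_r(\alpha)}[T\subseteq\beta].$$

This quantity is nondecreasing in $r$, and the triangle inequality gives
$$1-\tau_r(\alpha)\le Q_r(\alpha).\tag{1}$$

Inequality (1) is the stability rate bound of [9, Appendix B], applied to the prediction and with one correction. That paper uses the weights centered at $\emptyset$ for every $\alpha$, which omits interactions between selected and added features. For $h=\alpha_1\alpha_2$ on two features and $\alpha=\{1\}$, the uncentered sum is zero although $\tau_1=1/2$.

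### 2.2 One-Sided Sensitivity

**Definition 2.3 (Addition and Removal Sensitivity).** Let $V(\beta)=\{i\notin\beta:g(\beta+i)\ne g(\beta)\}$. Define
$$s^+(g)=\max_\beta|V(\beta)|,\qquad s^-(g)=\max_\beta|\{i\in\beta:g(\beta-i)\ne g(\beta)\}|.$$

Ordinary sensitivity counts both directions, so it is at least $\max(s^+,s^-)$. It can be far larger than $s^+$. For example, take a list of rules in which each rule tests that some set of at most $s$ features is absent, and the first successful rule determines the class. Such a list has $s^+\le s$ regardless of its length, while its sensitivity and degree can equal $n$.

**Definition 2.4 (Minimal Flip).** A set $B$ disjoint from $\alpha$ is a *minimal flip at $\alpha$* if $g(\alpha\cup B)\ne g(\alpha)$ and $g(\alpha\cup A)=g(\alpha)$ for every $A\subsetneq B$.

For $J$ disjoint from $\alpha$, let $g|_{\alpha,J}$ be the function $S\mapsto g(\alpha\cup S)$ on subsets of $J$. We write $\mathrm{DT}$ for decision-tree depth. A random set $J$ is *$p$-sparse* if $\Pr[T\subseteq J]\le p^{|T|}$ for all $T$. This covers independent sampling as well as the additions drawn from $\Delta_r(\alpha)$.

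## 3 Certifying Stability: A Switching Lemma and a Converse

We first explain why known bounds on sensitivity do not answer our question. We then state the switching lemma (Theorem 3.1) and the converse to (1) (Theorem 3.3). Both are proved in Appendix A.

### 3.1 Limitations of Existing Sensitivity Bounds

**The known switching lemma concerns full depth.** Gopalan et al. [4, Lemma 5.5] consider a Boolean function of ordinary sensitivity $s$. They leave exactly $k$ random variables free and fix the others uniformly at random. The restriction then has depth $k$ with probability at most $(32s)^k/\binom nk$. We need to handle about $n/s$ free variables and a prescribed base mask.

**Passing through other complexity measures loses a polynomial factor.** Huang's theorem, with [14, 15], bounds certificate complexity by $O(s^5)$. Håstad's lemma then gives the tail bound $O(ps^5)^k$. This route cannot reach linear dependence on $s$, because block sensitivity, and hence certificate complexity, can be quadratic [19] and even superquadratic [16] in $s$. Under a one-sided hypothesis the route gives nothing, since AND has $s^+=1$ and degree $n$.

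### 3.2 Spectral Decay from One-Sided Sensitivity

Throughout, $C=6000$. We have not optimized this constant.

**Theorem 3.1 (One-Sided Switching Lemma).** *Let $g:2^{[n]}\to\mathcal Y$ satisfy $s^+(g)\le s$, where $s\ge1$. For every mask $\alpha$ and every $k\ge1$:*

*(a) There are at most $(Cs)^k$ minimal flips of size $k$ at $\alpha$.*

*(b) For every $h=\phi\circ g$ with $\phi:\mathcal Y\to[-1,1]$,*
$$\sum_{|T|=k}|\widetilde h_\alpha(T)|\le(Cs)^k.$$

*(c) For every $p$-sparse random set $J\subseteq[n]\setminus\alpha$,*
$$\Pr[\mathrm{DT}(g|_{\alpha,J})\ge k]\le(Cps)^k.$$

The main step is (a). We hide a minimal flip $B$ among random features of density about $1/s$, and then ask which features of the resulting set are sensitive to *removal*. With constant probability, these include at least half of $B$ and none of the random features. The classifier therefore reveals much of the hidden set, which is impossible if there are too many minimal flips. Parts (b) and (c) follow by querying one minimal flip after another.

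The theorem has the following consequences in the usual language of Boolean functions. Let $\mathcal R_p$ be the random restriction that leaves each variable free with probability $p$ and otherwise fixes it uniformly.

**Corollary 3.2.** *Let $g:\{0,1\}^n\to\{\pm1\}$ and $s\ge1$.*

*(a) If $\min(s^+(g),s^-(g))\le s$, then for all $p$ and all $k\ge1$,*
$$\Pr_{\rho\sim\mathcal R_p}[\mathrm{DT}(g|_\rho)\ge k]\le(2Cps)^k\qquad\text{and}\qquad\sum_{|T|=k}|\widehat g(T)|\le(Cs)^k.$$

*(b) Suppose that $g$ has ordinary sensitivity at most $s$, and fix any $y\in\{0,1\}^n$. Leave a $p$-sparse set of variables free and set the others according to $y$. The restriction has depth at least $k$ with probability at most $(Cps)^k$.*

*Proof.* For (a), complementing all inputs lets us assume that $s^+(g)\le s$. Condition on the set $\alpha$ of variables that $\rho$ fixes to one. Each other variable is free independently with probability $2p/(1+p)\le2p$, so Theorem 3.1(c) applies. The Fourier bound follows from Theorem 3.1(b) and the identity
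$$\widehat g(T)=(-1)^{|T|}\,\mathbb E_\alpha\big[\mathbf 1[\alpha\cap T=\emptyset]\,\widetilde g_\alpha(T)\big],$$
where $\alpha$ is uniform. For (b), apply Theorem 3.1(c) at the empty mask to $z\mapsto g(y\oplus z)$. ∎

In Rossman's terminology [18], the *criticality* of a nonconstant Boolean function is thus $O(\min(s^+,s^-))$. A local version of the same argument answers our main question.

**Theorem 3.3 (Completeness of the Spectral Certificate).** *Let $1\le r\le n-|\alpha|$. Suppose that*
$$\tau_{r-1}(\beta)\ge\tfrac23\quad\text{and}\quad\tau_r(\beta)\ge\tfrac23\qquad\text{for every }\beta\in\Delta_r(\alpha).$$
*Then, for all integers $1\le t\le r/(4C)$ and $k\ge1$,*
$$Q_t(\alpha)\le\frac{4Ct}{r}\qquad\text{and}\qquad\Pr_{\beta\sim\Delta_t(\alpha)}\big[\mathrm{DT}(g|_{\alpha,\beta\setminus\alpha})\ge k\big]\le\Big(\frac{4Ct}{r}\Big)^k.$$

Conversely, (1) shows that the hypothesis holds whenever $Q_r\le1/3$ throughout $\Delta_r(\alpha)$.

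**Relation to hard stability.** Take $k=1$ in the second bound. With probability at least $1-4Ct/r$, every mask between $\alpha$ and $\beta$ receives the same prediction. The explanation therefore withstands an adversary who sees the randomly drawn features and then adds any subset of them.

## 4 Theoretical Link Between Sensitivity and Smoothing

Random masking [9, 21] replaces a score function $h$ by
$$M_\lambda h(\alpha)=\mathbb E_z\,h(\alpha\cap z),$$
where $z$ contains each feature independently with probability $\lambda$. This generally changes the predictions. We ask when the base classifier can be chosen to compensate, so that the smoothed classifier follows a prescribed rule on every mask.

### 4.1 Summary of Results

**Definition 4.1 (Smoothed Margin).** For $g:2^{[n]}\to\{\pm1\}$ and $\lambda\in(0,1)$, let
$$\gamma_\lambda(g)=\max_{h:2^{[n]}\to[-1,1]}\ \min_\alpha\ g(\alpha)\,M_\lambda h(\alpha).$$

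Here $h$ is the difference of the two class probabilities. The operator $M_\lambda$ is invertible, so $\gamma_\lambda(g)$ is always positive. Its size determines whether sampling can resolve the prediction, for which $O(\gamma_\lambda^{-2})$ random masks suffice.

**Theorem 4.2 (Rules Reproducible by Smoothing).** *Let $\lambda\in(0,1)$ and $d\ge1$. Every $g:2^{[n]}\to\{\pm1\}$ with $s^-(g)=d$ satisfies*
$$2^{-64\lambda^{-12Cd}}\ \le\ \gamma_\lambda(g)\ \le\ \frac12\sqrt{\frac{\lambda}{(1-\lambda)d}}.$$
*Moreover, for some $n$ there is a rule $g$ with $s^-(g)\le d$ and*
$$\gamma_\lambda(g)\le4\cdot2^{-\lambda^{-d/2}/8}.$$

A family of rules therefore has a margin independent of $n$ exactly when its removal sensitivity is bounded. This condition does not involve $\lambda$, so a dimension-free margin under mild smoothing implies one under arbitrarily heavy smoothing. The cost can be large: once $\lambda^d$ is below an absolute constant, the worst case has $\log\log(1/\gamma_\lambda)=\Theta(d\log(1/\lambda))$.

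### 4.2 From Spectral Decay to Analytic Continuation

We apply Theorem 3.1(b) to removals in place of additions. It shows that $w\mapsto M_{e^{-w}}g(\alpha)$ is bounded within complex distance $\Omega(1/d)$ of the positive real axis. Such a function cannot be large at $w=0$ and arbitrarily small for all $w\ge\ln(1/\lambda)$. Minimax duality turns this fact into a base classifier. The linear dependence on sensitivity in Theorem 3.1 is what makes the top exponents in Theorem 4.2 agree up to a constant. Appendix B gives the proof.

## 5 Examples

The following examples show that the bounds are sharp and that the hypotheses are needed.

**Question 1: Is linear dependence on $s$ optimal?** Yes, in all three parts of Theorem 3.1. Take $k$ disjoint groups of $s$ features, and let $g$ indicate that every group is met. Then $s^+(g)=s$. At the empty mask there are $s^k$ minimal flips of size $k$, each with monotone weight one. An independent sample of density $p\le1/s$ meets every group with probability at least $(ps/2)^k$. The restriction then has depth at least $k$.

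**Question 2: Does the stability of one explanation suffice?** No. Let $g=\alpha_1\wedge(\alpha_2\vee\dots\vee\alpha_n)$ and $t\le n/3$. Then $\tau_t(\emptyset)\ge1-t/n\ge2/3$. However, every $T\ni1$ with $|T|\ge2$ has weight $\pm1$. At least half of the sets in $\Delta_t(\emptyset)$ have size exactly $t$, so
$$Q_t(\emptyset)\ge\frac{t\,(2^{t-1}-1)}{2n}.$$
The explanation is stable up to a linear radius, while its certificate is vacuous beyond radius $O(\log n)$.

**Question 3: Are two consecutive radii needed?** Yes. Let $g$ be parity and let $r\le n/5$ be even. For every $\beta\in\Delta_r(\emptyset)$, a uniform addition has size exactly $r$ with probability at least $2/3$, so $\tau_r(\beta)\ge2/3$. Yet $Q_1(\emptyset)=n/(n+1)$.

**Question 4: Do small changes in a real-valued score suffice?** No. The score $h(\alpha)=(-1)^{|\alpha|}/(2n)$ satisfies $\sum_{i\notin\alpha}|h(\alpha+i)-h(\alpha)|\le1$ at every mask. Its monotone mass at level two is $n-1$. Our theorems depend on counting changes of a discrete prediction.

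## 6 Related Work

**Certified explanations.** Hard stability and multiplicative smoothing are due to Xue et al. [21]. Soft stability and its analysis in the monotone basis are due to Jin et al. [9]. They use the spectrum to give a sufficient condition for stability and do not consider a converse.

**Sensitivity and random restrictions.** The closest earlier result is the switching lemma of Gopalan et al. [4]. They also derive Fourier growth bounds for ordinary sensitivity, which Corollary 3.2 extends to one-sided sensitivity. Hatami and Tal [7] use random restrictions of low-sensitivity functions to build pseudorandom generators. Criticality bounds for bounded-depth formulas appear in [5, 18]. Kenyon and Kutin [10] bound the number of *disjoint* sensitive blocks of a given size, whereas we count all minimal ones. Knop et al. [11] relate minimal flips to monomials and develop the one-sided theory of block sensitivity. Our hypothesis concerns single features only.

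**Sources of the techniques.** Lemma A.2(a) adapts the pointwise noise stability bound of [3]. The overlap count in Lemma A.3 follows the planting argument for the spread lemma [1, 13]. The additional step is to recover the planted set from the sensitive features, which avoids the logarithmic loss in that lemma. The chains in Appendix A.3 play the role of the canonical decision tree in proofs of Håstad's lemma.

The general upper bound in Theorem 4.2 is the bagging stability inequality of Soloff et al. [20]. Inverting erasure noise by duality and complex analysis comes from population recovery [12, 17]. Our small-margin example uses Beigel's ODD-MAX-BIT function and his doubling argument [2].

## 7 Discussion, Future Work, and Conclusion

**Limitations.** The results are structural, and the constants are too large to give useful certificates for a few hundred features. The hypothesis of Theorem 3.3 concerns every explanation in a neighborhood, so a few samples cannot verify it. Theorem 4.2 proves that a base classifier exists but gives no procedure for training it.

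**Future work.** We do not know whether the number of disjoint minimal flips at a mask is bounded by a polynomial in $s^+$. Such a bound would be a one-sided version of Huang's theorem. It would also be useful to find the best constant in Theorem 3.1.

**Conclusion.** Soft stability throughout a neighborhood forces the monotone spectrum to decay, so the spectral certificate loses only a constant factor in the radius. The same argument gives an optimal switching lemma for one-sided sensitivity and identifies the rules that random masking can reproduce.

## A Analysis of Stability in the Monotone Basis

This appendix proves Theorems 3.1 and 3.3. We first relate soft stability to sensitivity, then count minimal flips, and finally pass to monotone weights and decision trees. A *$p$-random subset* contains each element independently with probability $p$.

### A.1 Soft Stability and Addition Sensitivity

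**Lemma A.1 (Stability Bounds Sensitivity).** *Let $n-|\beta|\le N$ and $1\le r\le N$. Suppose that $\tau_r(\beta)\ge2/3$ and that $\tau_{r-1}(\beta+i)\ge2/3$ for all $i\notin\beta$. Then $|V(\beta)|\le4N/r$.*

*Proof.* Assume that $V=V(\beta)$ is nonempty, and put $N'=n-|\beta|$ and $r'=\min(r,N')$. Let $S$ be uniform among the subsets of $[n]\setminus\beta$ of size at most $r$. Since $\binom{N'}{j}\le\binom{N'}{r'-j}$ for $j\le r'/2$, we have $\mathbb E|S|\ge r'/2$. Each feature outside $\beta$ therefore belongs to $S$ with the same probability
$$\theta\ge\frac{r'}{2N'}\ge\frac r{2N}.$$

Given $i\in S$, the set $S-i$ is uniform among the subsets of the other $N'-1$ features of size at most $r-1$. Given $i\notin S$, the same holds with size at most $r$. The first distribution has no larger mean size than the second. By symmetry, the events $i\in S$ and $j\in S$ thus have nonpositive covariance for $i\ne j$. Hence $X=|S\cap V|$ satisfies $\operatorname{Var}X\le\theta|V|$.

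Let $F=\mathbf 1[g(\beta\cup S)\ne g(\beta)]$. Then $\mathbb EF\le1/3$, and so $\operatorname{Var}F\le2/9$. For $i\in V$, we have $\mathbb E[F\mid i\in S]\ge\tau_{r-1}(\beta+i)\ge2/3$. Therefore $\operatorname{Cov}(X,F)\ge\theta|V|/3$. By Cauchy–Schwarz,
$$\frac{\theta^2|V|^2}{9}\le\frac29\,\theta|V|,$$
which gives $|V|\le2/\theta\le4N/r$. ∎

In the other direction, low sensitivity means that sparse random additions rarely change the prediction, and that they rarely become essential to it.

**Lemma A.2 (Sparse Additions).** *Let $U$ be disjoint from $\beta$, and suppose that $|V(\beta\cup y)|\le s$ for all $y\subseteq U$ with $|y|\le m$. Let $Y$ be a $p$-random subset of $U$, where $p<1$. Each of the following events has probability at most $sp/(1-p)$:*

*(a) $|Y|\le m$ and $g(\beta\cup Y)\ne g(\beta)$;*

*(b) $|Y|\le m$ and $g(\beta\cup(Y-i))\ne g(\beta\cup Y)$ for some $i\in Y$.*

*Proof.* Give each $i\in U$ an independent uniform arrival time $\xi_i\in[0,1]$. Put $Y_t=\{i:\xi_i\le t\}$ and $Y=Y_p$. Define
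$$a_i(t)=\Pr\big[\,|Y_t-i|\le m\ \text{ and }\ i\in V(\beta\cup(Y_t-i))\,\big].$$
This event is independent of $\xi_i$. Intersecting it with the event $i\notin Y_t$ and summing over $i$ gives
$$(1-t)\sum_{i\in U}a_i(t)=\mathbb E\big[\mathbf 1[|Y_t|\le m]\cdot|V(\beta\cup Y_t)\cap U|\big]\le s.$$

In event (a), some arrival before time $p$ changes the prediction while at most $m$ features have arrived. Its probability is at most $\sum_i\int_0^pa_i(t)\,dt\le sp/(1-p)$. Event (b) has probability at most $\sum_ip\,a_i(p)\le sp/(1-p)$. ∎

### A.2 Counting Minimal Flips

To prove both theorems together, we work with a local assumption. Fix $\alpha$, put $N=n-|\alpha|$, and suppose that
$$|V(\beta)|\le s\qquad\text{for all }\beta\in\Delta_R(\alpha),\tag{2}$$
where $s\ge1$ is real and $R=\infty$ is allowed. Let $K=704s$.

**Lemma A.3 (Minimal Flips).** *Assume (2). If $\beta\supseteq\alpha$, $k\ge1$, and $|\beta\setminus\alpha|+k\le R-N/s$, then there are at most $K^k$ minimal flips of size $k$ at $\beta$.*

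*Proof.* We use induction on $k$, for all admissible $\beta$ at once. The case $k=1$ follows from (2). Let $k\ge2$, and let $\mathcal F$ be the family of minimal flips of size $k$ at $\beta$. Set
$$p=\frac1{11s},\qquad m=\frac Ns,\qquad\text{so that}\qquad Kp=64,\qquad\frac{sp}{1-p}\le\frac1{10}.$$

For $Z\subseteq[n]\setminus\beta$, let
$$D(Z)=\{i\in Z:g(\beta\cup(Z-i))\ne g(\beta\cup Z)\}.$$
Call a pair $(B,Z)$ with $B\in\mathcal F$ and $B\subseteq Z$ *good* if both of the following hold:

- **(G1)** $D(Z)\subseteq B$ and $|D(Z)|\ge k/2$.
- **(G2)** At most $4\cdot16^k$ sets $B'\in\mathcal F$ satisfy $B'\subseteq Z$ and $|B'\cap B|\ge k/2$.

Fix $B\in\mathcal F$. Let $Y$ be a $p$-random subset of $U=[n]\setminus(\beta\cup B)$, and put $Z=B\cup Y$. We show that $(B,Z)$ is good with probability at least $1/4$.

*Step 1: (G1) fails with probability at most $1/2$.* Since $|\beta\setminus\alpha|+k+m\le R$, Lemma A.2 applies with this $U$ at the base mask $\beta\cup B$. It also applies at each base mask $\beta\cup(B-i)$ with $i\in B$. Consider four bad events.

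1. $|Y|>m$. By Markov's inequality, this has probability at most $pN/m=1/11$.
2. $|Y|\le m$ and $D(Z)\cap Y\ne\emptyset$. By Lemma A.2(b), this has probability at most $1/10$.
3. $|Y|\le m$ and $g(\beta\cup Z)\ne g(\beta\cup B)$. By Lemma A.2(a), this has probability at most $1/10$.
4. $|Y|\le m$, and more than $k/2$ features $i\in B$ satisfy $g(\beta\cup(Z-i))\ne g(\beta\cup(B-i))$. By Lemma A.2(a) for each $i$ and Markov's inequality, this has probability at most $2/10$.

These probabilities sum to less than $1/2$. If none of the events occurs, then $D(Z)\subseteq B$, and at least $k/2$ features $i\in B$ satisfy
$$g(\beta\cup(Z-i))=g(\beta\cup(B-i))=g(\beta)\ne g(\beta\cup B)=g(\beta\cup Z).$$
Here the middle two relations hold because $B$ is a minimal flip. These features belong to $D(Z)$, so (G1) holds.

*Step 2: (G2) fails with probability at most $1/4$.* Group the sets $B'\in\mathcal F$ by $A=B'\cap B$. If $A=B$, then $B'=B$. Otherwise, $B'\setminus A$ is a minimal flip of size $k-|A|$ at $\beta\cup A$. For $|A|\ge k/2$, the induction hypothesis applies and leaves at most $K^{k-|A|}$ choices of $B'$. Each is contained in $Z$ with probability $p^{k-|A|}$. The expected number of sets counted in (G2) is therefore at most
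$$\sum_{A\subseteq B,\ |A|\ge k/2}(Kp)^{k-|A|}\le2^k\cdot64^{k/2}=16^k.$$
Markov's inequality proves the claim.

*Step 3: double counting.* If $(B,Z)$ and $(B',Z)$ are both good, then (G1) gives $D(Z)\subseteq B\cap B'$, and hence $|B\cap B'|\ge k/2$. By (G2), each $Z$ thus belongs to at most $4\cdot16^k$ good pairs.

Now let $Z$ be a $p$-random subset of $[n]\setminus\beta$. Given $B\subseteq Z$, it has the distribution studied in Steps 1 and 2. Therefore
$$\tfrac14\,p^k|\mathcal F|\le\mathbb E\,|\{B:(B,Z)\text{ is good}\}|\le4\cdot16^k.$$
Since $k\ge2$, we conclude that $|\mathcal F|\le16\,(16/p)^k\le(64/p)^k=K^k$. ∎

### A.3 From Minimal Flips to Weights and Decision Trees

A *chain from $\alpha$* is a possibly empty sequence $(B_1,A_1,\dots,B_\ell,A_\ell)$ with the following properties:

- the sets $B_j$ are pairwise disjoint, and $A_j\subseteq B_j$;
- each $B_j$ is a minimal flip at $\alpha\cup A_1\cup\dots\cup A_{j-1}$.

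Its *support* is $\bigcup_jB_j$. Let $c_\alpha(T)$ be the number of chains from $\alpha$ with support $T$.

**Lemma A.4 (Chains).**

*(a) If $h=\phi\circ g$ with $|\phi|\le1$, then $|\widetilde h_\alpha(T)|\le c_\alpha(T)$.*

*(b) If $\mathrm{DT}(g|_{\alpha,J})\ge k$, then $c_\alpha(T)\ge1$ for some $T\subseteq J$ with $|T|\ge k$.*

*(c) Under (2), $\sum_{|T|=k}c_\alpha(T)\le(Cs/2)^k$ for all $1\le k\le R-N/s$.*

*Proof.* (a) We use induction on $|T|$, for all base masks at once. For $T=\emptyset$, we have $|h(\alpha)|\le1=c_\alpha(\emptyset)$. If $T\ne\emptyset$ contains no minimal flip at $\alpha$, then $g|_{\alpha,T}$ is constant and the weight is zero. Otherwise, fix a minimal flip $B\subseteq T$. By the definition of the weights,
$$\widetilde h_\alpha(T)=\sum_{A\subseteq B}(-1)^{|B\setminus A|}\,\widetilde h_{\alpha\cup A}(T\setminus B).$$
By induction, its absolute value is at most $\sum_{A\subseteq B}c_{\alpha\cup A}(T\setminus B)$. Prefixing $(B,A)$ to the chains counted here gives distinct chains from $\alpha$ with support $T$.

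(b) Build a decision tree as follows. Let $\beta$ consist of $\alpha$ and the features found to be present so far. If the unqueried part of $J$ contains no minimal flip at $\beta$, the remaining function is constant and the tree stops. Otherwise, the tree queries every feature of one such flip. The flips and answers along any path form a chain whose support is the set of queried features. Some path has length at least $k$.

(c) There are $2^{k-1}$ ordered lists of positive sizes $k_1,\dots,k_\ell$ with sum $k$. Fix one. Given the earlier part of the chain, Lemma A.3 leaves at most $K^{k_j}$ choices of $B_j$, because $|A_1\cup\dots\cup A_{j-1}|+k_j\le k$. There are $2^{k_j}$ choices of $A_j$. The total is at most $(4K)^k=(2816s)^k\le(Cs/2)^k$. ∎

Suppose now that (2) holds, that $J\subseteq[n]\setminus\alpha$ is $p$-sparse with $Cps\le1$, and that $|J|\le R-N/s$ always. Then Lemma A.4(c) gives, for every $k\ge1$,
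$$\mathbb E\sum_{T\subseteq J,\ |T|\ge k}c_\alpha(T)\le\sum_{j\ge k}\Big(\frac{Cps}2\Big)^j\le(Cps)^k.\tag{3}$$

*Proof of Theorem 3.1.* Assumption (2) holds with $R=\infty$. Part (a) follows from Lemma A.3, and part (b) follows from Lemma A.4(a) and (c). Part (c) is trivial if $Cps>1$. Otherwise, it follows from Lemma A.4(b), inequality (3), and Markov's inequality. ∎

*Proof of Theorem 3.3.* By Lemma A.1, assumption (2) holds with $s=4N/r$ and $R=r-1$. Let $J=\beta\setminus\alpha$ for $\beta\sim\Delta_t(\alpha)$. Given its size, $J$ is uniform, so it is $p$-sparse with $p=t/N$. We have $Cps=4Ct/r\le1$ and
$$|J|\le t\le\tfrac34r-1=R-N/s.$$
Thus (3) applies. With $k=1$ and Lemma A.4(a), it bounds $Q_t(\alpha)$. With Lemma A.4(b), it bounds the decision-tree depth. ∎

## B Analysis of the Smoothed Margin

This appendix proves the three bounds of Theorem 4.2. Throughout, $\gamma=\gamma_\lambda(g)\in(0,1]$.

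### B.1 A Margin Forces Low Removal Sensitivity

Let $h$ attain the margin, and put $F=M_\lambda h$. Choose a mask $\alpha$ with $d$ features whose removal changes $g$. For each of them, $|F(\alpha)-F(\alpha-i)|\ge2\gamma$.

Let $H=h(\alpha\cap z)$ and $z_i=\mathbf 1[i\in z]$. Since $F(\alpha)=\mathbb EH$ and $F(\alpha-i)=\mathbb E[H\mid z_i=0]$,
$$\operatorname{Cov}(H,z_i)=(1-\lambda)\big(F(\alpha)-F(\alpha-i)\big).$$
The variables $(z_i-\lambda)/\sqrt{\lambda(1-\lambda)}$ are orthonormal, and $\mathbb EH^2\le1$. Bessel's inequality gives
$$4\gamma^2d\le\sum_{i\in\alpha}\big(F(\alpha)-F(\alpha-i)\big)^2\le\frac\lambda{1-\lambda}.$$
This is the general upper bound. ∎

### B.2 Low Removal Sensitivity Gives a Margin

Define the entire function
$$\Phi_\alpha(w)=\sum_{T\subseteq\alpha}e^{-w|T|}\,\widetilde g_\emptyset(T).$$
For real $w\ge0$, it equals $M_{e^{-w}}g(\alpha)$. Let $\delta=1/(4Cd)$.

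**Lemma B.1 (Analytic Continuation).** *If $w\in\mathbb C$ is within distance $\delta$ of $[0,\infty)$, then $|\Phi_\alpha(w)|\le2$ for every $\alpha$.*

*Proof.* The function $f(Z)=g(\alpha\setminus Z)$ on subsets of $\alpha$ has $s^+(f)\le d$. Masking with keep probability $e^{-u}$ removes each feature with probability $1-e^{-u}$. Hence
$$\Phi_\alpha(u)=\sum_{T\subseteq\alpha}(1-e^{-u})^{|T|}\,\widetilde f_\emptyset(T)$$
for real $u\ge0$, and therefore for all complex $u$. If $|u|\le\delta$, then $|1-e^{-u}|\le2\delta=1/(2Cd)$. Theorem 3.1(b) now gives $|\Phi_\alpha(u)|\le\sum_{k\ge0}2^{-k}=2$.

For general $w$, write $w=v+u$ with $v\ge0$ and $|u|\le\delta$. Let $z$ be an $e^{-v}$-random subset of $[n]$. The definition of $\Phi$ gives $\Phi_\alpha(w)=\mathbb E_z\Phi_{\alpha\cap z}(u)$, which has modulus at most $2$. ∎

*Proof of the lower bound.* By the minimax theorem, there is a distribution $\nu$ on masks such that
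$$\big|\mathbb E_{\alpha\sim\nu}[g(\alpha)M_\lambda h(\alpha)]\big|\le\gamma\qquad\text{for all }h:2^{[n]}\to[-1,1].$$
The absolute value is justified because $h$ may be replaced by $-h$. Put $\Lambda=\ln(1/\lambda)$ and
$$\Psi(w)=\tfrac12\,\mathbb E_{\alpha\sim\nu}[g(\alpha)\Phi_\alpha(w)].$$
This entire function has three properties:

- $\Psi(0)=1/2$.
- $|\Psi|\le1$ within distance $\delta$ of $[0,\infty)$, by Lemma B.1.
- $|\Psi(w)|\le\gamma$ for real $w\ge\Lambda$, because $M_{e^{-w}}g=M_\lambda(M_{e^{-w}/\lambda}\,g)$.

Let $w_j=j\delta/4$ and $\ell=\lceil4\Lambda/\delta\rceil+4$. Let $m_j$ be the maximum of $|\Psi|$ on the closed disk of radius $\delta/4$ about $w_j$.

The function $u\mapsto\Psi(w_\ell+\delta u)$ is bounded by $1$ on the unit disk and by $\gamma$ on its real diameter. On the upper half-disk, the harmonic function
$$\omega(u)=1-\frac2\pi\arg\frac{1+u}{1-u}$$
equals one on the diameter and zero on the semicircle. The maximum principle for $\log|\Psi|$ (the two-constants theorem) gives $|\Psi(w_\ell+\delta u)|\le\gamma^{\omega(u)}$. For $|u|\le1/4$, the argument above is at most $2\arcsin(1/4)<\pi/4$, so $\omega(u)\ge1/2$. The lower half-disk is symmetric. Thus $m_\ell\le\gamma^{1/2}$.

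Next, the disk defining $m_{j-1}$ lies in the disk of radius $\delta/2$ about $w_j$. Hadamard's three-circles theorem, with radii $\delta/4$, $\delta/2$, and $\delta$, gives $m_{j-1}\le m_j^{1/2}$. Iterating,
$$\tfrac12\le m_0\le\gamma^{2^{-\ell-1}}.$$
Hence $\gamma\ge2^{-2^{\ell+1}}$. Finally, $2^{\ell+1}\le64\cdot2^{16Cd\Lambda}\le64\,\lambda^{-12Cd}$. ∎

### B.3 A Rule with Doubly Exponentially Small Margin

We use the following inequality of Ehlich–Zeller and Rivlin–Cheney, in the form given in [15].

**Lemma B.2.** *Let $u$ be a real polynomial with $b_1\le u(j)\le b_2$ for all integers $0\le j\le m$. If $|u'(\xi)|\ge c>0$ for some $\xi\in[0,m]$, then $\deg u\ge\sqrt{cm/(c+b_2-b_1)}$.*

Let $q=\lfloor\lambda^{-d/2}/8\rfloor$. It suffices to construct a rule with $\gamma\le2^{1-q}$. This is trivial for $q=0$, so assume $q\ge1$ and put $L=10q^3$.

**The rule.** The features are the triples in $[L]\times[d]\times\{0,1\}$. For $j\in[L]$ and $y\in\{0,1\}^d$, let
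$$S_j(y)=\{(j,a,y_a):a\in[d]\}.$$
Say that group $j$ *fires* on $\alpha$ if $S_j(y)\subseteq\alpha$ for some $y$ of odd parity. Let $g(\alpha)=(-1)^{j^*}$, where $j^*$ is the largest firing group, or $0$ if no group fires.

Removing a feature never makes a group fire. If $j^*>0$, fix one set $S_{j^*}(y)$ that makes it fire. Only the $d$ features of that set can change $g$ when removed. Thus $s^-(g)\le d$.

**Reduction to a polynomial.** Let $h$ attain the margin. For $b\in\{0,1\}^L$, choose independent uniform strings $y^j\in\{0,1\}^d$ of parity $b_j$, and put $\alpha_b=\bigcup_jS_j(y^j)$. Then $g(\alpha_b)$ equals
$$\sigma(b)=(-1)^{\max\{j:\,b_j=1\}},\qquad\text{where }\max\emptyset=0.$$
The function $F(b)=\mathbb E\,M_\lambda h(\alpha_b)$ therefore satisfies $\sigma(b)F(b)\ge\gamma$.

We may mask $\alpha_b$ by keeping each position $(j,a)$ independently with probability $\lambda$. Let $W$ be the set of kept positions, and let $I$ be the set of groups whose $d$ positions are all kept. Any proper subset of the coordinates of $y^j$ is uniform, whatever the value of $b_j$. So the conditional expectation $F_W(b)$ of the score, given $W$, depends only on $(b_j)_{j\in I}$. It follows that
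$$P(b)=\mathbb E_W\big[F_W(b)\,\mathbf 1[|I|\le q]\big]$$
is a polynomial of degree at most $q$, with $|P|\le1$ on the cube. Moreover,
$$|P(b)-F(b)|\le\Pr[|I|>q]\le\binom Lq\lambda^{dq}\le(10e\,q^2\lambda^d)^q\le2^{-q}.$$

**Doubling.** Suppose that $\gamma>2^{1-q}$. Then $\sigma(b)P(b)>2^{-q}$ for all $b$. Divide $[L]$ into $q$ consecutive stages of $10q^2$ indices each. We claim that if $b$ is supported on the first $t<q$ stages, then some $b'$ supported on the first $t+1$ stages has $|P(b')|>2|P(b)|$.

Put $v=|P(b)|$. Stage $t+1$ contains $m=5q^2$ indices $j$ with $(-1)^j=-\sigma(b)$. Let $u(i)$ be the average of $\sigma(b)P(b')$ over all $b'$ obtained from $b$ by setting exactly $i$ of these indices to one. By symmetrization, $u$ is a polynomial of degree at most $q$. It satisfies $u(0)=v$ and $u(i)<0$ for $1\le i\le m$. In particular, $|u'|\ge v$ somewhere in $[0,1]$.

If the claim failed, then $-2v\le u(i)\le v$ for all integers $0\le i\le m$. Lemma B.2 would give $\deg u\ge\sqrt{m/4}>q$, which is impossible. This proves the claim.

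Starting from $b=0$ and applying the claim $q$ times produces a point where $|P|>2^q\cdot2^{-q}=1$, a contradiction. Therefore
$$\gamma\le2^{1-q}\le4\cdot2^{-\lambda^{-d/2}/8}.\qquad∎$$
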